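# Stopping Stepwise Factor Selection under Transaction Costs: Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise factor selection ends when an asset pricing test finds that the unselected factors add nothing. This paper determines how much data that decision requires when trading is costly. We consider $N$ candidate factors with i.i.d. Gaussian returns, covariance eigenvalues bounded above and away from zero, and a common proportional cost. A rule must recover a sparse optimal model whose factors each contribute at least $\delta$ to the net squared Sharpe ratio. In every market, it must also avoid stopping $\delta$ short of the efficient frontier. For polynomially small $\delta$, the necessary and sufficient sample size has order $\sqrt N/\delta$ without costs and $N/(\delta\log^3N)$ at any fixed positive cost. We obtain the rate at all intermediate costs, and the exact constant over a range of small costs. The optimal stop criterion replaces squared alphas with squared Chebyshev polynomials of alphas. It also closes the logarithmic gap in the known rate for testing whether a Gaussian mean lies in an orthant.

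## 1 Introduction

A factor model is efficient when its few factors earn the maximal squared Sharpe ratio ($\mathrm{SR}^2$) of all the candidates (Gibbons, Ross and Shanken, 1989; Barillas and Shanken, 2017). Feng, Lan, Wang and Zhang (2026, hereafter FLWZ) search for such a model by forward and backward stepwise evaluation. They stop by applying the high-dimensional alpha (HDA) test of Pesaran and Yamagata (2024) to the unselected candidates.

With $N$ candidates and $T$ periods, FLWZ prove selection consistency under
$$N^{1+n_2}\log N=o(T),\tag{1}$$
where an omitted risk factor has a squared alpha of order at least $N^{-n_2}$. Their theory is frictionless. Their Section 6.4 carries the procedure over to transaction costs by deducting a fixed charge from factor returns.

This paper asks how far (1) can be improved, with and without costs. Costs change the hypothesis behind the stop. An unselected factor need not have zero alpha. It only needs an alpha too small to pay for trading it. Many small, unprofitable alphas can then imitate a zoo in which some alphas are profitable.

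### 1.1 Our Methodology

We require two things of a selection rule. It should find the optimal model when that model is sparse and its factors matter, as in the consistency theorem of FLWZ. It should also stop only at a nearly efficient model, whether or not a sparse one exists. The second requirement is what allows a non-rejection to be read as evidence of efficiency. The *resolution* of a rule is the loss in $\mathrm{SR}^2$ at which it meets both requirements.

Our lower bounds apply to every rule. They compare two markets whose cross sections of alphas share many moments. For the upper bounds, we keep the forward and backward steps and introduce a Chebyshev alpha test.

**Contribution and comparison with existing methods.** The closest work is Blanchard, Carpentier and Gutzeit (2018). For testing whether a Gaussian mean lies in an orthant, they place the squared separation rate between $N/\log^3N$ and $N$. We show that the lower value is the rate. We also obtain the rate for cubes of every width, and exact constants for a range of narrow cubes. The test requires only a bound on the covariance matrix. It tolerates estimated portfolio weights, which lets us transfer both rates and constants to factor selection.

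### 1.2 Theoretical Findings

Let $c$ be the cost, with returns scaled so that covariance eigenvalues are at most one, and let $b=c\sqrt T$. For Gaussian returns under Assumptions 1 and 2 below, the best resolution $\delta^*$ is as follows.

| Standardized cost $b$ | Order of $T\delta^*$ |
|---|---|
| $b\le N^{-1/4}$ | $\sqrt N$ |
| $b=N^{-\gamma}$, $0<\gamma<1/4$ | $Nb^2$ |
| $b>0$ fixed | $N(\log\log N/\log N)^4$ |
| $b\ge\sqrt{\log N}$ | $N/\log^3N$ |

The first row is the classical signal detection rate (Ingster and Suslina, 2003). The others yield two findings.

First, at any fixed positive cost, resolution $N^{-n_2}$ requires $T$ of order $N^{1+n_2}/\log^3N$, and this suffices. A rule that meets both requirements can therefore improve on (1) by a factor of order $\log^4N$, and no more.

Second, for small costs the resolution is a staircase in the sample size. It stays asymptotically constant while $T$ grows by a power of $N$, and then drops by an explicit factor. The first drop is by a factor of about $46.6$.

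### 1.3 Other Related Literature

Pricing inequalities under frictions appear in Luttmer (1996). De Roon, Nijman and Werker (2001) test spanning under frictions with a fixed number of assets. Our net $\mathrm{SR}^2$ follows Novy-Marx and Velikov (2016) and Detzel, Novy-Marx and Velikov (2023).

Moment matching and unbiased estimation of polynomials are established tools (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Our priors are an extremal version of those of Juditsky and Nemirovski (2002), which Blanchard et al. also use. Wu and Yang (2019) exploit Chebyshev polynomials to estimate support size. Carpentier, Delattre, Roquain and Verzelen (2021) use them to estimate the smallest of many Gaussian means, where a factor $\log^{3/2}$ also arises. Kania, Manole, Wasserman and Balakrishnan (2025) study tolerant testing with tolerance and separation measured in the same norm. Here tolerance is coordinatewise and separation is Euclidean. Our analysis of the forward step uses the standard greedy contraction argument (e.g., Shalev-Shwartz, Srebro and Zhang, 2010).

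Section 2 sets out the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology: Stepwise Evaluation with Costs

### 2.1 Efficient Factor Models and the Optimal Model

Let $F_t\in\mathbb R^N$ be the gross factor returns, with mean $\mu$ and covariance $\Sigma$. Let $\mathcal F=\{1,\dots,N\}$. A unit position in any factor, long or short, costs a known $c\ge0$ per period. Define
$$V(w)=2\mu^\top w-2c\|w\|_1-w^\top\Sigma w,\qquad \mathrm{SR}_c^2(\mathcal M)=\max_{\operatorname{supp}(w)\subset\mathcal M}V(w).$$
Optimizing over the scale of $w$ shows that $\mathrm{SR}_c^2(\mathcal M)$ is the maximal squared Sharpe ratio of model $\mathcal M$ net of costs.

Write $w_{\mathcal M}$ for the unique maximizer, and put $w^*=w_{\mathcal F}$. The *efficiency gap* is
$$G(\mathcal M)=\mathrm{SR}_c^2(\mathcal F)-\mathrm{SR}_c^2(\mathcal M).$$
The *optimal model* $\mathcal T=\operatorname{supp}(w^*)$ is the smallest model with zero gap.

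The pricing errors of a portfolio are $\alpha(w)=\mu-\Sigma w$. At $c=0$, the vector $\alpha(w_{\mathcal M})$ contains the usual spanning alphas. In general, Lemma 1 shows that $\mathcal M$ is efficient exactly when $\alpha(w_{\mathcal M})\in[-c,c]^N$.

Deducting $c$ from returns and testing for zero alphas poses a different question, because it credits the cost to short positions. An independent factor with zero gross mean would then have alpha $-c$ and would belong to the optimal model.

### 2.2 Assumptions and Resolution

Throughout, $L=\log N$ and $N\to\infty$. For $0<b\le\infty$, define
$$h=\min(b,\sqrt L),\qquad \ell=\log(eL/h^2),\qquad R(b)=\sqrt N+Nh^2(\ell/L)^4.$$
Set $R(0)=\sqrt N$. The quantities $T$ and $c$, and the sparsity bound $s$, may depend on $N$.

**Assumption 1 (Factors and Covariance Matrix).** The returns $F_1,\dots,F_T$ are i.i.d. $\mathcal N(\mu,\Sigma)$ with unknown $\mu$ and $\Sigma$. They satisfy $\kappa^{-1}I\preceq\Sigma\preceq I$ for a fixed $\kappa\ge1$, and $\mathrm{SR}_c^2(\mathcal F)\le2$.

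**Assumption 2 (Rate).** We have $1\le s=o(\sqrt N/L^2)$, $\log T=O(L)$, and $R(c\sqrt T)/T\to0$.

The eigenvalue bounds correspond to Assumption 2(iii) of FLWZ, and the range of $s$ includes theirs.

Fix $\eta\in(0,1/4]$. A possibly randomized rule $\widehat{\mathcal M}$ has **resolution** $\delta\in(0,1]$ if, for every distribution satisfying Assumption 1:

- **(a) Efficiency.** $P\{G(\widehat{\mathcal M})<\delta\}\ge1-\eta$.
- **(b) Selection.** If $|\mathcal T|\le s$ and $G(\mathcal M)\ge\delta$ for every $\mathcal M\not\supset\mathcal T$, then $P(\widehat{\mathcal M}=\mathcal T)\ge1-\eta$.

Let $\delta^*$ be the infimum of the resolutions that some rule attains. At $c=0$, Assumption 3(i) of FLWZ implies the gap condition in (b) with $\delta$ of order $N^{-n_2}$.

### 2.3 Stepwise Evaluation Framework

#### 2.3.1 Factor Selection Criterion: Maximal Net $\mathrm{SR}^2$

Fix a target $\delta$ and a baseline model with at most $s$ factors. Put $n=\lfloor T/5\rfloor$. Compute $\widehat V$, $\widehat{\mathrm{SR}}{}_c^2$ and $\widehat w_{\mathcal M}$ from the sample mean and sample covariance of the first $T-4n$ observations.

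**Algorithm 1 (Stepwise evaluation with costs).**

1. *Forward.* For $k_F=\lceil4\kappa s\log T\rceil$ steps, add the factor that maximizes $\widehat{\mathrm{SR}}{}_c^2$. Call the result $\mathcal M^F$.
2. *Backward.* Repeatedly delete the factor whose removal leaves the largest $\widehat{\mathrm{SR}}{}_c^2$, provided this value is at least $\widehat{\mathrm{SR}}{}_c^2(\mathcal M^F)-\delta/2$. Call the result $\mathcal M^{F+B}$ and its sample portfolio $\widehat w$.
3. *Test.* Group the remaining observations into $2n$ pairs $(F,F')$. For each pair, form
$$X=\frac{\sqrt n}{3}\left\{\frac{F+F'}2-\frac{(F-F')(F-F')^\top\widehat w}2\right\}.\tag{2}$$
Apply Algorithm 2 with half-length $b'=c\sqrt n/3$. Return $\mathcal M^{F+B}$ if it does not reject. Otherwise return $\mathcal F$, meaning that no small model has been certified.

#### 2.3.2 Model Stop Criterion: Chebyshev Alpha Test

The test takes i.i.d. vectors $X_1,\dots,X_{2n}$ with mean $\theta\in\mathbb R^N$ and covariance at most $nI$. Its null interval $\mathcal J$ is either $[-b,b]$ or a closed half-line. In the latter case we set $b=\infty$. Write $d(t)=\operatorname{dist}(t,\mathcal J)$, applied to vectors coordinatewise.

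Let $Q_m$ be the Chebyshev polynomial, so that $Q_m(\cos u)=\cos mu$. Put
$$\tau=12\sqrt L,\qquad g=\min(b,\tau),\qquad m=\left\lfloor\frac{\log(N/L)}{4\log(12\tau/g)}\right\rfloor,\tag{3}$$
with $m=0$ if $b=0$.

Any polynomial $p(\theta_i)$ of degree at most $n$ has an unbiased estimator based on $X_1,\dots,X_n$. It replaces each power $\theta_i^k$ with
$$\binom nk^{-1}\sum_{t_1<\dots<t_k\le n}X_{t_1,i}\cdots X_{t_k,i}.\tag{4}$$

**Algorithm 2 (Chebyshev alpha test).** If $m=0$, reject when the unbiased estimator of $\|\theta\|^2$ exceeds $C_0(Nb^2+\sqrt N)$, where $C_0$ is a large constant depending on $\eta$. If $m\ge1$, proceed as follows.

1. Form $\lceil16L\rceil$ groups of equal, maximal size from $X_{n+1},\dots,X_{2n}$. Let $\widetilde\theta_i$ be the median of the group means in coordinate $i$.
2. Flag $i$ if $d(\widetilde\theta_i)>2\tau$. Reject if $\sum_{i\text{ flagged}}d(\widetilde\theta_i)^2>4\sqrt N$.
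3. For each unflagged $i$, let $\pi_i$ be the point of $\mathcal J$ nearest to $\widetilde\theta_i$. Choose an interval $[z_i-g,z_i+g]\subset\mathcal J$ containing $\mathcal J\cap[\pi_i-\tau,\pi_i+\tau]$.
4. Let $Z$ be the unbiased estimator of
$$\sum_{i\text{ unflagged}}Q_m\{(\theta_i-z_i)/g\}^2.$$
Reject if $Z>N(1+2L^{-1/4})$.

An unprofitable factor contributes at most one to the last sum. A profitable factor is evaluated outside $[-1,1]$, where $Q_m$ grows rapidly. For $m=1$ and small $b$, the sum is a sum of squared alphas, as in the HDA test.

### 2.4 Toy Model for Illustration

Take $\Sigma=I$. In one market, each unselected factor has alpha $\pm c$ with a random sign, so the selected model is efficient. In another, each alpha is zero with probability $3/4$ and $\pm2c$ otherwise. The gap in the second market is about $Nc^2/4$.

The two alpha distributions share their first three moments. The calculation in Lemma 5 shows that no test separates the markets when $Nb^8\to0$. Without costs, a gap of the same size is detectable once $Nb^4\to\infty$. Matching more moments extends this obstruction to larger $b$.

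## 3 Limits of Stepwise Evaluation

### 3.1 Testing Factor Model Efficiency

Define
$$\omega_m=\sup_{x>1}\frac{(x-1)^2}{Q_m(x)^2},\qquad \Lambda=\sup_{u>0}\left(\frac{u^2}{2\cosh u}\right)^2\approx0.283.$$
For example, $\omega_1=1$ and $\omega_2=(3-2\sqrt2)/8$.

**Theorem 1 (Size and Power).** *Let $X_1,\dots,X_{2n}$ be i.i.d., not necessarily Gaussian, with mean $\theta$ and covariance at most $nI$, where $n\ge L^2$. There are constants $C$ and $N_0$, depending only on $\eta$, such that the following hold for all $N\ge N_0$ and $b\in[0,\infty]$.*

*(i) If $\|d(\theta)\|^2\le\sqrt N$, Algorithm 2 rejects with probability at most $\eta/2$.*

*(ii) If $\|d(\theta)\|^2\ge CR(b)$, it rejects with probability at least $1-\eta/2$. When $m\ge1$, it suffices that*
$$\|d(\theta)\|^2\ge(1+3L^{-1/4})Ng^2\omega_m+9\sqrt N.\tag{5}$$

**Corollary 1 (Orthant).** *Observe $Y\sim\mathcal N(\theta,I_N)$, and fix a total error probability in $(0,8/9)$. The minimax Euclidean separation for testing $\theta\in(-\infty,0]^N$ has exact order $\sqrt N/\log^{3/2}N$.*

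The lower bound in Corollary 1 is Theorem 3.6 of Blanchard et al. (2018). Our contribution is the upper bound, which improves their $\sqrt N$.

### 3.2 The Optimal Rate

**Theorem 2 (Optimal Resolution).** *Under Assumptions 1 and 2,*
$$\delta^*\asymp R(c\sqrt T)/T,$$
*with constants depending only on $\kappa$ and $\eta$. Algorithm 1 attains this rate. The lower bound holds even when $s=1$ and $\Sigma=I/\kappa$ is known.*

**Corollary 2 (Sample Size).** *Fix $n_2>0$ and $c\ge0$. Under Assumption 1 and $1\le s=o(\sqrt N/L^2)$, the smallest sample size at which some rule has resolution $N^{-n_2}$ is of order*
$$N^{1/2+n_2}\quad\text{if }c=0,\qquad\qquad N^{1+n_2}/\log^3N\quad\text{if }c>0.$$

The increase comes from the stop. The proof shows that the forward and backward steps alone meet requirement (b), at any cost, once $T\delta/(sL^2)\to\infty$ and $\log T=O(L)$. The lower bound therefore does not apply to a researcher who assumes in advance that a sparse efficient model exists.

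### 3.3 The Exact Constant

**Theorem 3 (Exact Resolution).** *Let Assumptions 1 and 2 hold, and put $b=c\sqrt T$.*

*(i) Suppose $b=N^{-\gamma+o(1)}$, where $\frac1{4j+4}<\gamma<\frac1{4j}$ for an integer $j\ge1$. Then*
$$\delta^*=(1+o(1))\,\omega_j\,\kappa Nc^2.$$

*(ii) Suppose $b=N^{o(1)}$ and $b=o(\sqrt L)$. Then*
$$\delta^*=(1+o(1))\,16\Lambda\,\kappa Nc^2\left\{\frac{\log(L/b^2)}{L}\right\}^4.$$

*In both cases, for every fixed $\varepsilon>0$, Algorithm 1 attains $1+\varepsilon$ times the leading term for large $N$.*

Within each range in part (i), the leading term does not involve $T$. This is the staircase described in Section 1.2. The sample splitting in Algorithm 1 has no first-order cost in either part.

## 4 Conclusion

Without frictions, the sample size condition of FLWZ can be relaxed by a power of $N$. With a fixed proportional cost, its power of $N$ is the right one for any rule whose stop certifies efficiency. Only a logarithmic improvement remains, and the Chebyshev alpha test achieves it.

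These results are asymptotic. The constants in Algorithm 2 are chosen for the proof and are unsuitable for 97 factors, so we draw no conclusion about the eight-factor model of FLWZ. Our upper bound for selection assumes Gaussian returns, bounded eigenvalues and a common cost. Outside the ranges of Theorem 3, including the case of a fixed $c>0$, we determine the rate but not the constant.

# Appendix: Proof of Theorems

## A.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $C$ may change between lines and depend only on $\kappa$ and $\eta$. Asymptotic inequalities are asserted for all sufficiently large $N$.

For a vector $a$, put $d_c(a)_i=(|a_i|-c)_+$. Then $\|d_c(a)\|$ is the distance from $a$ to $[-c,c]^N$, so it is 1-Lipschitz.

Multiplying $b$ by a constant changes $h$ by a bounded factor and $\ell\ge1$ by a bounded amount. It therefore changes $R(b)$ by a bounded factor.

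## A.2 Useful Lemmas

**Lemma 1 (Duality with costs).** *Let $\mathcal M\subset\mathcal M'$, and let the eigenvalues of the submatrix $\Sigma_{\mathcal M'}$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put $d_i=d_c(\alpha(w_{\mathcal M}))_i$. Then $d_i=0$ for $i\in\mathcal M$, and*
$$\lambda_+^{-1}\sum_{i\in\mathcal M'}d_i^2\le \mathrm{SR}_c^2(\mathcal M')-\mathrm{SR}_c^2(\mathcal M)\le\lambda_-^{-1}\sum_{i\in\mathcal M'}d_i^2.\tag{6}$$
*For every $w$ supported on $\mathcal M$,*
$$V(w_{\mathcal M})-V(w)\ge(w-w_{\mathcal M})^\top\Sigma(w-w_{\mathcal M}).\tag{7}$$
*The same statements hold with sample moments in place of $\mu$ and $\Sigma$.*

*Proof.* Write $v=w_{\mathcal M}$ and $a=\alpha(v)$. For every $u$,
$$V(v+u)-V(v)=2\sum_i\{a_iu_i-c(|v_i+u_i|-|v_i|)\}-u^\top\Sigma u.$$
For $i\in\mathcal M$, optimality makes $a_i$ a subgradient of $c|\cdot|$ at $v_i$. Hence $d_i=0$ and the $i$th summand is nonpositive. For $i\notin\mathcal M$, the summand is at most $d_i|u_i|$.

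Taking $u$ supported on $\mathcal M$ gives (7). For $u$ supported on $\mathcal M'$, the expression is at most $2\sum_{i\in\mathcal M'}d_i|u_i|-\lambda_-\|u\|^2$. Maximizing gives the upper bound in (6). The choice $u_i=\operatorname{sign}(a_i)d_i/\lambda_+$ on $\mathcal M'$ gives the lower bound. ∎

Under Assumption 1, taking $w=0$ in (7) gives $w_{\mathcal M}^\top\Sigma w_{\mathcal M}\le2$ and $\|w_{\mathcal M}\|^2\le2\kappa$.

**Lemma 2.** *The sequence $m^4\omega_m$ is nonincreasing, starts at $1$, and converges to $\Lambda$.*

*Proof.* Substituting $x=\cosh(u/m)$ gives
$$m^2\sqrt{\omega_m}=\sup_{u>0}\frac{m^2\{\cosh(u/m)-1\}}{\cosh u}.$$
By its power series, the numerator decreases to $u^2/2$ as $m$ grows. For $m\ge2$, the ratio extends continuously to $[0,\infty]$. Dini's theorem gives uniform convergence. ∎

**Lemma 3 (Variance).** *Let $X_1,\dots,X_n$ be i.i.d. with mean $\theta$ and covariance $n\Gamma$, where $\Gamma\preceq I$. Let $p_1,\dots,p_N$ be polynomials of degree at most $n/2$. The estimator $Z$ of $\sum_ip_i(\theta_i)$ built from (4) is unbiased, and*
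$$\operatorname{Var}Z\le\sum_i\sum_{k\ge1}\frac{2^k}{k!}\,p_i^{(k)}(\theta_i)^2.$$

*Proof.* Let $A_{k,i}$ be (4) computed from the centered variables $X_{t,i}-\theta_i$, with $A_{0,i}=1$. Expanding each product shows that (4) equals $\sum_{j\le k}\binom kj\theta_i^{k-j}A_{j,i}$. By linearity,
$$Z=\sum_i\sum_{k\ge0}\frac{p_i^{(k)}(\theta_i)}{k!}A_{k,i}.$$
By independence over time, terms of different orders $k$ are orthogonal, and
$$E(A_{k,i}A_{k,j})=\binom nk^{-1}(n\Gamma_{ij})^k.$$
The matrix with entries $(\Gamma_{ij})^k$ is a principal submatrix of $\Gamma^{\otimes k}$, so its norm is at most one. Finally, $n^k/\binom nk\le2^kk!$ for $k\le n/2$. ∎

**Lemma 4 (Matching moments).** *For every $m\ge1$ and $x>1$, there are symmetric probability measures $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,1]\cup\{\pm x\}$. They have equal moments through order $2m+1$, and $\nu_1(\{\pm x\})=Q_m(x)^{-2}$.*

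*Proof.* Let $l_j$ be the Lagrange basis polynomials at the nodes $y_j=\cos\{j\pi/(2m)\}$, for $0\le j\le2m$. Exactly $j$ nodes exceed $y_j$, so $l_j(x)$ has sign $(-1)^j$. Every polynomial $p$ of degree at most $2m$ therefore satisfies
$$\sum_{j\text{ even}}l_j(x)p(y_j)=p(x)+\sum_{j\text{ odd}}|l_j(x)|p(y_j).$$
The two sides define positive measures, and $p=1$ shows that their masses agree. The polynomial $Q_m^2$ equals one at the even nodes and zero at the odd nodes, so the common mass is $Q_m(x)^2$. Normalize both measures and symmetrize them. All odd moments then vanish. ∎

**Lemma 5 (Two indistinguishable markets).** *Put $\beta=c\sqrt{\kappa T}$. Let $U_0,U_1$ take values in $[-H,H]$ and have equal moments of all orders below $q$, with $EU_0=0$. Let $z$ satisfy $|z+U_0|\le\beta$ almost surely. Define*
$$D=(|z+U_1|-\beta)_+,\qquad \Delta=(N-1)E(D^2)/T.$$
*Suppose that $0<\Delta\to0$, that $D$ takes its largest value with probability bounded away from zero, and that*
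$$4Ne^{3H^2/2}(eH^2/q)^q\le1/2.\tag{8}$$
*Then $\delta^*\ge(1-o(1))\Delta$.*

*Proof.* Take $\Sigma=I/\kappa$ and $\mu_1=c+\kappa^{-1/2}$. In market $k\in\{0,1\}$, draw $\mu_2,\dots,\mu_N$ independently from the law of $(z+U_k)/\sqrt{\kappa T}$. Let $P_k$ be the resulting mixture law of the data. In both markets,
$$\mathrm{SR}_c^2(\mathcal M)=\kappa\sum_{i\in\mathcal M}(|\mu_i|-c)_+^2.$$

In market 0, $\mathcal T=\{1\}$, and every model without factor 1 has gap one.

In market 1, $TG(\{1\})$ is a sum of $N-1$ independent copies of $D^2$. The condition on $D$ gives $E(D^4)=O(\{E(D^2)\}^2)$, so $G(\{1\})/\Delta\to1$ in probability. In particular, Assumption 1 holds with probability tending to one.

Suppose that, along a subsequence, some rule has resolution $\delta\le(1-\varepsilon)\Delta$ for a fixed $\varepsilon>0$. By (b), it returns $\{1\}$ with $P_0$-probability at least $3/4$. By (a), it does so with $P_1$-probability at most $1/4+o(1)$. Thus
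$$\operatorname{TV}(P_0,P_1)\ge1/2-o(1).$$

We now bound this distance as in Cai and Low (2011). The sample mean is sufficient, and its first coordinate has the same law in both markets. After a shift and rescaling, the other coordinates are independent copies of $U_k+\mathcal N(0,1)$. Their density relative to the standard normal is
$$f_k(y)=Ee^{U_ky-U_k^2/2}=\sum_{r\ge0}\frac{E(U_k^r)}{r!}\mathrm{He}_r(y).$$
The Hermite polynomials $\mathrm{He}_r$ are orthogonal under the standard normal, with squared norms $r!$. Jensen's inequality gives $f_0\ge e^{-H^2/2}$. The chi-square divergence for one coordinate is therefore at most
$$e^{H^2/2}\sum_{r\ge q}\frac{4H^{2r}}{r!}\le4e^{3H^2/2}\frac{H^{2q}}{q!}\le\frac1{2N},$$
using $q!\ge(q/e)^q$ and (8). Hence $\operatorname{TV}(P_0,P_1)\le\frac12(e^{1/2}-1)^{1/2}<0.41$, a contradiction. ∎

We mostly apply Lemma 5 to the following *$(m,x,a)$-pair*, where $0<a\le\beta$. Let $U_k/a$ have law $\nu_k$ from Lemma 4, and take
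$$z=\beta-a,\qquad H=ax,\qquad q=2m+2.$$
Then $|z+U_0|\le\beta$. Also, $D=0$ unless $U_1=\pm ax$, and $D\le a(x-1)$ with equality when $U_1=ax$. Consequently,
$$\tfrac12\Delta_0\le\Delta\le\Delta_0,\qquad\Delta_0=\frac{(N-1)a^2(x-1)^2}{T\,Q_m(x)^2}.\tag{9}$$
If $a=\beta$, symmetry gives $\Delta=\Delta_0$. The condition on $D$ holds whenever $Q_m(x)$ stays bounded.

## A.3 Proof of Theorem 1

**Case I ($m=0$).** By (3), $b\le144L^{3/4}N^{-1/4}$. If $b>0$, this gives $h=b$ and $\ell\ge L/3$. Thus $r_0:=Nb^2+\sqrt N\le81R(b)$.

By Lemma 3, the estimator of $\|\theta\|^2$ has variance at most $8\|\theta\|^2+8N$.

Under (i), $\|\theta\|^2\le2r_0$, so the variance is at most $24r_0^2$. Chebyshev's inequality bounds the rejection probability by $24/(C_0-2)^2$.

If $\|d(\theta)\|^2\ge2C_0r_0$, then $\|\theta\|^2\ge2C_0r_0$. The probability of not rejecting is at most
$$\frac{32(\|\theta\|^2+N)}{\|\theta\|^4}\le\frac{16}{C_0}+\frac8{C_0^2}.$$
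Both bounds are below $\eta/2$ for large $C_0$.

**Case II ($m\ge1$).**

*Step I: localization.* Let $k=\lceil16L\rceil\le17L$. Each group has at least $n/(2k)$ observations, so each coordinate of a group mean has variance at most $2k\le\tau^2/4$. It misses $\theta_i$ by more than $\tau$ with probability at most $1/4$.

By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le N^{-2}$. Hence $\max_i|\widetilde\theta_i-\theta_i|\le\tau$ with probability at least $1-1/N$. Condition on any value of the second half of the sample for which this holds. Write $d_i=d(\theta_i)$.

For flagged $i$, we have $d(\widetilde\theta_i)/2\le d_i\le3d(\widetilde\theta_i)/2$. Therefore step 2 of Algorithm 2 does not reject under (i). Whenever it does not reject,
$$\sum_{i\text{ flagged}}d_i^2\le9\sqrt N.\tag{10}$$

For unflagged $i$, we have $d_i\le3\tau$. Projection onto $\mathcal J$ is 1-Lipschitz, so the projection of $\theta_i$ lies in $[z_i-g,z_i+g]$. The distance from $\theta_i$ to this interval is thus exactly $d_i$.

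*Step II: variance.* For unflagged $i$, put $p_i(t)=Q_m\{(t-z_i)/g\}^2$. Let $W=(12\tau/g)^{2m}$. By (3), $W^2\le N/L$ and $m\le L/9$.

The polynomial $Q_m$ has leading coefficient $2^{m-1}$ and all its roots in $[-1,1]$. Hence $|Q_m(y)|\le\{2(|y|+1)\}^m$ for complex $y$. On the complex disc $|t-\theta_i|\le\tau$, we have $|t-z_i|\le g+4\tau$, so $|p_i(t)|\le W$.

Cauchy's estimate gives $|p_i^{(k)}(\theta_i)|\le k!W/\tau^k$. Lemma 3 now yields
$$\operatorname{Var}Z\le NW^2\sum_{k=1}^{2m}\frac{2^kk!}{\tau^{2k}}\le NW^2\sum_{k\ge1}\left(\frac{4m}{\tau^2}\right)^k\le\frac{N^2}L.$$
Therefore
$$P(|Z-EZ|\ge NL^{-1/4})\le L^{-1/2}.\tag{11}$$

*Step III: size.* The polynomial $Q_m$ is convex on $[1,\infty)$, with $Q_m(1)=1$ and $Q_m(1+3\tau/g)\le\sqrt W$. Together with $|Q_m|\le1$ on $[-1,1]$, this gives
$$\sqrt{p_i(\theta_i)}\le1+\frac{d_i\sqrt W}{3\tau}.$$
Under (i), the triangle inequality and $\sqrt W\le N^{1/4}$ imply
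$$EZ\le N\{1+1/(3\tau)\}^2\le N(1+L^{-1/4}).$$
By (11), the unconditional rejection probability is at most $1/N+L^{-1/2}$.

*Step IV: power.* The definition of $\omega_m$ gives $p_i(\theta_i)\ge d_i^2/(g^2\omega_m)$. Suppose (5) holds and step 2 of the algorithm does not reject. Then (10) gives $EZ\ge N(1+3L^{-1/4})$. By (11), the unconditional probability of not rejecting is at most $1/N+L^{-1/2}$.

It remains to compare (5) with $R(b)$. We have $h\le g\le12h$, and hence $\log(12\tau/g)\le6\ell$. Since $m\ge1$, (3) gives $m\ge L/(C\ell)$. By Lemma 2, $\omega_m\le m^{-4}$, so the right side of (5) is at most $CR(b)$. ∎

**Proof of Corollary 1.** Take $n=\lceil L^2\rceil$ and independent standard normal vectors $\zeta_1,\dots,\zeta_{2n}$ with average $\bar\zeta$. A covariance calculation shows that
$$X_t=Y/\sqrt2+\sqrt n(\zeta_t-\bar\zeta)$$
are i.i.d. $\mathcal N(\theta/\sqrt2,nI)$. Apply Theorem 1 with $\mathcal J=(-\infty,0]$, noting that $R(\infty)\asymp N/L^3$.

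For a nonrandomized test, reject when the conditional rejection probability given $Y$ exceeds $1/2$. This at most doubles each error probability, and $\eta$ can be chosen arbitrarily small. The matching lower bound is the result of Blanchard et al. cited after the corollary. ∎

## A.4 Proof of Theorem 2

Here $b=c\sqrt T$ and $\beta=\sqrt\kappa\,b$. Steps I and II prove the lower bound. Steps III to V analyze Algorithm 1.

**Step I: the term $\sqrt N$.** Let $H=N^{-1/4}/2$.

If $\beta\le H/2$, apply Lemma 5 with $z=0$, $U_0=0$, $U_1$ uniform on $\{\pm H\}$, and $q=2$. The left side of (8) tends to $e^2/16<1/2$.

If $\beta>H/2$, use the $(1,2,H/2)$-pair. The left side of (8) is $O(NH^8)=o(1)$.

In both cases $\Delta\asymp\sqrt N/T$, which tends to zero by Assumption 2. Thus $\delta^*\ge\sqrt N/(CT)$.

**Step II: the cost term.** The function $t\mapsto t\log^4(eL/t)$ is increasing on $(0,N^{-1/2}]$. Hence $R(b)\le2\sqrt N$ when $b\le N^{-1/4}$, and Step I suffices.

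Otherwise $1\le\ell\le L$. Use the $(m,x,h)$-pair with
$$m=\lceil8L/\ell\rceil,\qquad x=\cosh(1/m).$$
Then $Q_m(x)=\cosh1$, $x-1\asymp m^{-2}$, $H^2\le2h^2\le2L$, and $q\ge16L/\ell$. Since $h^2/L=e^{1-\ell}$,
$$eH^2/q\le(e^2/8)\,\ell e^{-\ell}\le e^{-\ell/2}.$$
The left side of (8) is at most $4Ne^{3L-8L}=o(1)$. By (9), $\Delta\asymp Nh^2(\ell/L)^4/T$, which tends to zero. Lemma 5 and Step I give $\delta^*\ge R(b)/(CT)$.

**Step III: uniform estimation.** Let the target $\delta$ be at least a constant multiple of $\sqrt N/T$. Put $K=k_F+2s=O(sL)$ and $\xi=C\sqrt{KL/T}$. By Assumption 2,
$$\xi\to0,\qquad T\xi^2=o(\sqrt N),\qquad \xi^2=o(\delta).$$

We use two Gaussian bounds. A standard normal vector in $\mathbb R^K$ has norm at most $\sqrt K+u$, except with probability $e^{-u^2/2}$. For $v\ge K$, the singular values of a $v\times K$ standard normal matrix lie within $\sqrt K+u$ of $\sqrt v$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001).

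Take $u^2=4KL$ and a union bound over at most $N^K$ sets. With probability $1-o(1)$, uniformly under Assumption 1,
$$\|\widehat\mu_{\mathcal S}-\mu_{\mathcal S}\|\le\xi,\qquad\|\widehat\Sigma_{\mathcal S}-\Sigma_{\mathcal S}\|\le\xi\qquad\text{for all }|\mathcal S|\le K.$$
Work on this event. Each such $\widehat\Sigma_{\mathcal S}$ has eigenvalues in $[1/(2\kappa),2]$.

Let $w$ be supported on $\mathcal M$, and suppose the supports of $w$ and $w_{\mathcal M}$ together contain at most $K$ indices. Put $u=w-w_{\mathcal M}$. The cost terms cancel in $\widehat V-V$, so
$$\begin{aligned}|(\widehat V-V)(w)-(\widehat V-V)(w_{\mathcal M})|&\le\xi\|u\|(2+2\sqrt{2\kappa}+\|u\|)\\&\le\|u\|^2/(10\kappa)+C\xi^2\\&\le\tfrac1{10}\{V(w_{\mathcal M})-V(w)\}+C\xi^2.\end{aligned}\tag{12}$$
The last line uses (7).

Take $w=\widehat w_{\mathcal M}$. Combining (12), (7) and $\widehat V(\widehat w_{\mathcal M})\ge\widehat V(w_{\mathcal M})$ gives
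$$\|\widehat w_{\mathcal M}-w_{\mathcal M}\|\le C\xi\qquad\text{for all }|\mathcal M|\le K.\tag{13}$$

**Step IV: selection.** Assume the hypothesis of (b), and define
$$\widehat G(\mathcal M)=\widehat V(w^*)-\widehat{\mathrm{SR}}{}_c^2(\mathcal M).$$
Apply (12) to the full model $\mathcal F$, whose optimizer is $w^*$, and optimize over portfolios supported on $\mathcal M$. For $|\mathcal M|\le K-s$, this gives
$$0.9\,G(\mathcal M)-C\xi^2\le\widehat G(\mathcal M)\le1.1\,G(\mathcal M)+C\xi^2.\tag{14}$$
Every model on the forward and backward paths satisfies this size bound.

At a forward step from $\mathcal M$, let $\widehat d_i$ be the sample version of $d_i$ in Lemma 1. The sample version of (6) gives
$$\widehat G(\mathcal M)\le\widehat{\mathrm{SR}}{}_c^2(\mathcal M\cup\mathcal T)-\widehat{\mathrm{SR}}{}_c^2(\mathcal M)\le2\kappa s\max_i\widehat d_i^{\,2}.$$
It also shows that the best single addition gains at least $\max_i\widehat d_i^{\,2}/2$. Thus the next value of $\widehat G$ is at most $1-1/(4\kappa s)$ times the current one.

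The initial value is at most 3 by (14), so $\widehat G(\mathcal M^F)\le3/T$. By (14) again, $G(\mathcal M^F)=o(\delta)$. The gap condition in (b) forces $\mathcal M^F\supset\mathcal T$.

Now consider subsets of $\mathcal M^F$. By (14), those containing $\mathcal T$ have $|\widehat G|=o(\delta)$. All others have $\widehat G\ge(0.9-o(1))\delta$. While a redundant factor remains, the best deletion therefore removes a redundant factor and is permitted. Once $\mathcal T$ is reached, no deletion is permitted. Hence $\mathcal M^{F+B}=\mathcal T$.

**Step V: the stop.** This step applies to every distribution satisfying Assumption 1. Condition on the first $T-4n$ observations, and write $\mathcal M=\mathcal M^{F+B}$.

The vectors (2) are i.i.d. with mean $\theta=\sqrt n\,\alpha(\widehat w)/3$. The sum and difference of a Gaussian pair are independent. The Gaussian fourth-moment formula then gives the covariance
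$$\frac n9\left\{\tfrac12\Sigma+(\widehat w^\top\Sigma\widehat w)\Sigma+\Sigma\widehat w\widehat w^\top\Sigma\right\}.$$
By (13), $\widehat w^\top\Sigma\widehat w\le3$, so this covariance is at most $nI$. Assumption 2 gives $n\ge L^2$. Theorem 1 therefore applies, with $b'\asymp b$ and
$$\|d(\theta)\|^2=\frac n9\|d_c(\alpha(\widehat w))\|^2.$$

If $\mathcal M=\mathcal T$, then $d_c(\alpha(w_{\mathcal M}))=0$ by Lemma 1. By (13), $\|d(\theta)\|^2\le Cn\xi^2=o(\sqrt N)$. The test rejects with probability at most $\eta/2$. Together with Step IV, this proves (b).

If $G(\mathcal M)\ge\delta$, then (6) and (13) give
$$\|d_c(\alpha(\widehat w))\|^2\ge\left(\sqrt{\delta/\kappa}-C\xi\right)^2=(1-o(1))\,\delta/\kappa.\tag{15}$$
Take $\delta=CR(b)/T$ with $C$ large. The test then rejects with probability at least $1-\eta/2$. On rejection the output is $\mathcal F$, whose gap is zero. This proves (a). ∎

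**Proof of Corollary 2.** Let $T$ be a fixed multiple $A$ of the stated order, rounded to an integer. Assumption 2 holds, and $b\ge\sqrt L$ if $c>0$. Theorem 2 gives $\delta^*\asymp N^{-n_2}/A$. Thus resolution $N^{-n_2}$ is attainable for large $A$ and unattainable for small $A$. Smaller samples cannot help, because a rule may discard observations. ∎

## A.5 Proof of Theorem 3

For the lower bounds, use pairs with $a=\beta$. Then (9) becomes
$$\Delta=\kappa(N-1)c^2\,\frac{(x-1)^2}{Q_m(x)^2}.\tag{16}$$

For the upper bounds, let $m'$ be the degree (3) at half-length $b'=c\sqrt n/3$. In both cases below, $b'<\tau$ and $m'\ge1$. By (5), the test in Step V has the required power once
$$\|d_c(\alpha(\widehat w))\|^2\ge(1+3L^{-1/4})Nc^2\omega_{m'}+81\sqrt N/n.$$
The last term is negligible, because in both cases $Nb^2\omega_{m'}$ exceeds $\sqrt N$ by a power of $N$. By (15) and Steps III to V, Algorithm 1 has resolution
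$$(1+\varepsilon)\,\kappa Nc^2\omega_{m'}\tag{17}$$
for every fixed $\varepsilon>0$ and all large $N$. It remains to match (16) with (17).

**Case I (polynomially small $b$).** The ratio inside the floor in (3) tends to $1/(4\gamma)\in(j,j+1)$. Hence $m'=j$.

For the lower bound, use the $(j,x,\beta)$-pair with any fixed $x>1$. The left side of (8) is $O(Nb^{4j+4})=o(1)$. Also, $\Delta=O(R(b)/T)\to0$, because $\ell/L\to2\gamma$. Apply Lemma 5 and take the supremum over $x$ in (16). This gives $\delta^*\ge(1-o(1))\omega_j\kappa Nc^2$.

**Case II ($b=N^{o(1)}$ and $b=o(\sqrt L)$).** Here $\ell\to\infty$, $\ell=o(L)$, and $\ell\sim\log(L/b^2)$. The denominator in (3) is $2\ell+O(1)$, so $m'\sim L/(2\ell)$. Lemma 2 gives $\omega_{m'}\sim16\Lambda(\ell/L)^4$. With (17), this proves the upper bound.

For the lower bound, fix $\varepsilon,u>0$. Use the $(m,x,\beta)$-pair with
$$m=\lceil(1+\varepsilon)L/(2\ell)\rceil,\qquad x=\cosh(u/m).$$
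Then $Q_m(x)=\cosh u$, $H^2=O(b^2)=o(L)$, and $q\sim(1+\varepsilon)L/\ell$. Moreover,
$$eH^2/q=O(\ell e^{-\ell})\le e^{-(1-o(1))\ell}.$$
The left side of (8) is therefore at most $N^{-\varepsilon+o(1)}$. By (16),
$$\Delta=(1+o(1))\,\kappa Nc^2\left(\frac{u^2}{2\cosh u}\right)^2\frac{16}{(1+\varepsilon)^4}\left(\frac\ell L\right)^4,$$
which is $O(R(b)/T)$ and tends to zero. Apply Lemma 5, maximize over $u$, and let $\varepsilon\downarrow0$. The result matches the upper bound. ∎
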